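\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\MISE}{MISE}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\begin{document}
\begin{center}
{\large\bf Constrained deconvolution with unknown weights:\\
identification and rates of convergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf Abstract}
\begin{quote}
\small
We observe $n$ independent copies of $Z=X_1+a_2X_2+\dots+a_mX_m$, $m\ge2$, where the $X_j$ are i.i.d.\ and neither their distribution nor the weights $1>a_2>\dots>a_m>0$ are known. Assume that $X_1$ is sub-Gaussian but not Gaussian. If its characteristic function is not itself a product of dilates of one entire function, then for almost all weights the distribution of $Z$ determines $m$, the weights and the distribution of $X_1$, and minimum distance estimation over a compact class recovers the weights at the rate $n^{-1/2}$. In the remaining cases the weights are still locally identifiable. They can always be estimated locally at a rate $n^{-1/(2\nu)}$, where the rational index $\nu$ equals $1$ for almost all weights. When $X_1$ is the sum of a bounded variable and an independent normal one, this is the exact local minimax rate, and the local minimax mean integrated square error for the density is $n^{-1/\nu+o(1)}$. For $m=2$ we compute $\nu$ explicitly and show that it takes every positive integer value.
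\end{quote}

\section{Introduction}

Suppose that we are given independent copies $Z_1,\dots,Z_n$ of a linear form
\begin{equation}\label{model}
Z=a_1X_1+\dots+a_mX_m,\qquad m\ge2,
\end{equation}
in independent copies $X_j$ of a random variable $X$. A common factor of the positive weights can be absorbed into $X$, so we take $1=a_1\ge\dots\ge a_m>0$. For $m=2$, the recovery of the density $p$ of $X$ is the {\it constrained deconvolution} problem of Belomestny (2003a): the noise has an unknown distribution, but it is a scaled copy of the signal. He inverted the equation $g(t)=f(t)f(\gamma t)$, $\gamma=a_2$, between the characteristic functions $g$ of $Z$ and $f$ of $X$ by the product
\begin{equation}\label{product}
f(t)=\prod_{j\ge0}\frac{g(\gamma^{2j}t)}{g(\gamma^{2j+1}t)},
\end{equation}
and obtained polynomial rates for stable densities. The purpose of the model is to do without knowledge of the noise, yet (\ref{product}) needs the exact noise level $\gamma$.

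The related work known to us also fixes one of the two ingredients of (\ref{model}). The weights are given in Belomestny (2003b), in the theory of grouped data (Meister (2007), Duval and Kappus (2016)) and in Gl\"uck {\it et al.}\ (2018). The distribution of $X$ is held fixed in the uniqueness theorems of Marcinkiewicz and Linnik (see Balabdaoui {\it et al.}\ (2025)) and in Chen {\it et al.}\ (2019). Blind methods such as those of Comon (1994) and Gassiat {\it et al.}\ (2022) need observations with at least two coordinates. In ordinary deconvolution, the level of a supersmooth noise of known shape is estimated only at logarithmic rates (Butucea and Matias (2005)).

Here we estimate the weights and the distribution together. At first sight this is impossible, since for any choice of weights one can solve for the cumulants of $X$. But if $X$ is sub-Gaussian and not Gaussian, then $f$ has complex zeros, and at slightly wrong weights the solution acquires {\it poles}. We show that the speed at which these poles appear gives a polynomial rate for distinct weights, that this rate is usually $n^{-1/2}$, and that it is locally optimal when $X$ is a bounded variable plus a normal one. The function $f$ may vanish on the real line.

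The idea of reading a scale from Fourier zeros is old in image restoration (Cannon (1976)), and Xiao {\it et al.}\ (2026) use a known zero of a source characteristic function to refine a mixing direction. In our problem the zeros are unknown, and those of different summands may collide. The slower rates caused by collisions resemble those for finite mixtures (Heinrich and Kahn (2018)).

\medskip\noindent{\bf Example.}
In the radio network that motivates Belomestny (2003a), $m$ is the number of terminals and the weights are determined by their distances from the receiver. Let the terminals send i.i.d.\ bounded symbols $W_j$, and let the receiver add normal noise of variance $\sigma^2>0$. The received signal has the form (\ref{model}) with $X=W+s\xi$, where $\xi$ is standard normal and $s^2=\sigma^2/\sum a_j^2$. Our setting allows the number of terminals, their distances, the distribution of the symbols and $\sigma$ all to be unknown.

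\section{Main results}

A {\it weight vector} is a vector $b=(b_1,\dots,b_r)$ with $r\ge2$ and $1=b_1\ge\dots\ge b_r>0$. For a pair $\theta=(b,h)$, where $h$ is a characteristic function, put
$$
g_\theta(t)=\prod_{j=1}^rh(b_jt).
$$
The true pair is $\theta_0=(a,f)$, and $g=g_{\theta_0}$. We call $\theta$ a {\it representation} of $Z$ if $g_\theta=g$. Throughout, $f$ is entire, that is, $X$ has all exponential moments. By Fubini's theorem, $h$ is then entire in every representation. If $X$ is sub-Gaussian and not Gaussian (constants count as Gaussian), Hadamard's factorization theorem shows that $f$ has a complex zero.

We call $f$ {\it prime} if it cannot be written as $\prod_{j=1}^rh(b_jt)$ with a weight vector $b$ and an entire function $h$. Some condition of this kind is needed for uniqueness: if $X$ is itself a linear form in i.i.d.\ variables, its weights can be exchanged with $a$.

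\begin{theorem}\label{T1}
Let $f$ be entire and have at least one complex zero.
\begin{enumerate}
\item[(i)] For every $a$ and every $\delta>0$, only finitely many representations of $Z$ have all weights at least $\delta$.
\item[(ii)] If $f$ is prime, then for every $m\ge2$ and Lebesgue almost every $(a_2,\dots,a_m)$ the pair $(a,f)$ is the only representation of $Z$, among those of all lengths $r\ge2$.
\item[(iii)] Primality is not affected by adding an independent normal variable to $X$. The prime laws contain a dense $G_\delta$ subset of the laws on $[-1,1]$ in the weak topology.
\end{enumerate}
\end{theorem}

The proof also shows that $f$ is prime as soon as some ray from the origin carries exactly one zero, counted with multiplicity. This covers, for instance, every two-point law with unequal probabilities.

We next define the estimator. For $K\ge1$ let $\mathcal P_K$ be the set of entire characteristic functions with $|h(t)|\le Ke^{K|t|^2}$ on $\C$. The union of these sets corresponds to the sub-Gaussian laws. Let $\mathcal G_K$ consist of those $h\in\mathcal P_K$ for which
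$$
|h(t)e^{s^2t^2/2}|\le Ke^{K|t|}\quad(t\in\C)\qquad\text{for some }s\in[1/K,K].
$$
Both sets are compact for locally uniform convergence, and every $h\in\mathcal G_K$ has a density $p_h\in L_2(\R)$. Let $\mathcal A$ be a union of compact sets of weight vectors of lengths $2,\dots,M$. Vectors of different lengths are compared after padding with zeros. The parameter set is $\Theta=\mathcal A\times\mathcal P_K$ or $\Theta=\mathcal A\times\mathcal G_K$. With area measure $dA$ on $\C$, put
$$
g_n(t)=\frac1n\sum_{i=1}^ne^{itZ_i},\qquad
\|v\|^2=\int_\C|v(t)|^2e^{-5KM|t|^2}\,dA(t),
$$
and take a measurable minimizer
\begin{equation}\label{est}
\hat\theta=(\hat a,\hat f)\in\mathop{\rm argmin}_{\theta\in\Theta}\|g_n-g_\theta\|.
\end{equation}
We work under the following condition.
\begin{itemize}
\item[(A)] $\theta_0\in\Theta$, $X$ is not Gaussian, and $1=a_1>a_2>\dots>a_m$. The set $\mathcal A$ contains all weight vectors of length $m$ near $a$, and $a$ is its only element that occurs in a representation of $Z$.
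\end{itemize}
In the situation of Theorem \ref{T1}(ii), the last requirement holds for every $\mathcal A$ containing $a$. In all cases it holds when $\mathcal A$ is a small neighbourhood of $a$, by Theorem \ref{T1}(i).

The rate is described by an index. Let the $a_j$ be distinct. For $b$ near $a$, the equation
\begin{equation}\label{feq}
\prod_{j=1}^mF_b(b_jt)=g(t),\qquad F_b(0)=1,
\end{equation}
has a unique solution $F_b$ meromorphic on $\C$ (see Section 3). We have $F_a=f$, and for $m=2$ the solution is the product (\ref{product}) with $\gamma=b_2$. An {\it arc} is a non-constant real analytic curve $b(\tau)$ of weight vectors with $b(0)=a$. Write
\begin{equation}\label{arc}
b(\tau)=a+\beta\tau^d+\cdots\quad(\beta\ne0),\qquad
F_{b(\tau)}(t)=f(t)+\sum_{i\ge1}\tau^if_i(t).
\end{equation}
The coefficients $f_i$ are meromorphic. Let $k$ be the first index for which $f_k$ has a pole, and define
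$$
\nu=\nu(a,f)=\sup_{\rm arcs}\frac kd.
$$
We say that $a$ is {\it non-resonant} if $f$ has a zero $w$ such that $f(a_iw/a_j)\ne0$ for all $i\ne j$. For each $f$ with a zero, the resonant vectors lie in a locally finite union of hyperplanes. For $m=2$ they form a discrete subset of $(0,1)$.

Finally, let $\mathcal N_n$ be the set of $\theta\in\Theta$ for which the law of $Z$ is within Hellinger distance $n^{-1/2}$ of its law under $\theta_0$. Constants may depend on $\theta_0$ and $\Theta$, but not on $n$.

\begin{theorem}\label{T2}
Assume (A).
\begin{enumerate}
\item[(i)] The index $\nu$ is a finite rational number, $\nu\ge1$, and
$$
\sup_{\theta=(b,h)\in\mathcal N_n}\E_\theta|\hat a-b|^2\le Cn^{-1/\nu}.
$$
\item[(ii)] If $a$ is non-resonant, then $\nu=1$, and $\E_\theta|\hat a-b|^2\le C/n$ for all $\theta=(b,h)$ in a fixed neighbourhood of $\theta_0$ in $\Theta$.
\item[(iii)] Let $a=(1,\gamma)$, let $\mu(z)\ge0$ be the order of vanishing of $f$ at $z$, and put
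$$
Q_z(u)=\prod_{j\ge1}(1+ju)^{(-1)^j[\mu(\gamma^jz)+\mu(\gamma^{j+1}z)]}.
$$
Then $\nu$ is the least integer $i$ such that $i>\mu(z)$ and $Q_z^{(i)}(0)\ne0$ for some $z\in\C\setminus\{0\}$.
\end{enumerate}
\end{theorem}

The estimator (\ref{est}) does not use $\nu$. The next theorem shows that in the setting of the Example its rate is optimal, whatever the value of $\nu$. Write $\MISE_\theta(\tilde p)=\E_\theta\int|\tilde p-p_h|^2dx$ and $\hat p=p_{\hat f}$.

\begin{theorem}\label{T3}
Let $X=W+s\xi$, where $W$ is bounded and not constant, $\xi$ is an independent standard normal variable and $s>0$. Let $\Theta=\mathcal A\times\mathcal G_K$ with $K$ larger than a constant $K_0(\theta_0)$, and assume (A). Then there are $c,C>0$ and, for each $\zeta>0$, a constant $C_\zeta$ such that for all large $n$
$$
cn^{-1/\nu}\le\inf_{\tilde a}\sup_{\theta\in\mathcal N_n}\E_\theta|\tilde a-b|^2
\le\sup_{\theta\in\mathcal N_n}\E_\theta|\hat a-b|^2\le Cn^{-1/\nu},
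$$
$$
cn^{-1/\nu}\le\inf_{\tilde p}\sup_{\theta\in\mathcal N_n}\MISE_\theta(\tilde p)
\le\sup_{\theta\in\mathcal N_n}\MISE_\theta(\hat p)\le C_\zeta n^{-1/\nu+\zeta}.
$$
The infima are over all estimators.
\end{theorem}

Thus, for non-resonant weights, such a density is recovered at an almost parametric rate, as it is from direct observations (Ghosal and van der Vaart (2001)). At resonant weights the loss can be arbitrarily large.

\begin{corollary}\label{C1}
In Theorem \ref{T3} let $a=(1,\gamma)$, and let $W$ be the sum of $q\ge1$ independent uniform variables on $[-1,1]$. The local minimax rate for $\gamma$ is $n^{-1/(2q+2)}$ if $1/\gamma$ is an integer, and $n^{-1/2}$ otherwise.
\end{corollary}

When $\nu=1$, rates proved for known weights carry over to unknown weights, for any loss and without a normal component in $X$.

\begin{corollary}\label{C2}
Assume (A), $\nu=1$, and that $X$ has a density $p$ with finite Fisher information for location. Let $\tilde p_{n,b}$ be estimators indexed by weight vectors $b$, and let $\ell$ be a loss function. Suppose that for every deterministic sequence $b_n=a+O(n^{-1/2})$ of weight vectors of length $m$ we have $\ell(\tilde p_{n,b_n},p)=O_P(\psi_n)$ under $(b_n,f)$. Let $\bar a$ be $\hat a$ with all coordinates but the first rounded to $n^{-1/2}\mathbb Z$. Then $\ell(\tilde p_{n,\bar a},p)=O_P(\psi_n)$ under $(a,f)$.
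\end{corollary}

\begin{remark}
The existence of a zero cannot be dropped. If $Z$ is self-decomposable with a finite moment of positive order, each factor in (\ref{product}) is a characteristic function, and so is the product. Then $Z$ has a representation for {\it every} $\gamma\in(0,1)$. This applies to normal and stable laws, and to the Dickman law, which has all exponential moments. So for the stable densities of Belomestny (2003a) the ratio must indeed be known.
\end{remark}

\begin{remark}
The lower bounds are proved only for the laws of Theorem \ref{T3}, and the MISE is determined only up to a factor $n^{o(1)}$. We make no claim about the cost of computing (\ref{est}). Near a non-resonant point, however, the weights are explicit ratios of contour integrals, see (\ref{contour}).
\end{remark}

\section{Auxiliary results}

In this section $f$ is entire and has a zero, and $\rho$ is the least modulus of a zero of $g$. Put $\sigma_l(b)=\sum_jb_j^l$. If $h$ is holomorphic near $0$ and $h(0)=1$, the $l$-th Taylor coefficient of $\log\prod_jh(b_jt)$ is that of $\log h$ multiplied by $\sigma_l(b)$. In particular, a representation is determined by its weights.

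\begin{lemma}\label{L1}
Let $b$ be a weight vector of length $r$.
\begin{enumerate}
\item[(a)] Let $w$ be the first zero of $g$ on some ray from the origin. Let $h$ be holomorphic in a disc $|t|<R$ with $R>|w|/b_r$, and let $\prod_jh(b_jt)=g(t)$ there. Then $h(w)=0$, and $g$ vanishes at $w/b_j$ to order at least $\#\{i:b_i=b_j\}$.
\item[(b)] If $h$ is entire and $f$ has the same zeros, with multiplicities, as $\prod_jh(b_jt)$, then $f$ is not prime.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $h(b_iw)=0$ for some $i$. Since $b_1=1$, every zero of $h$ is a zero of $g$. Hence $b_i=1$, and both claims follow.

(b) Normalize $h(0)=1$. Then $f(t)=\exp(\sum_{l\ge1}\varphi_lt^l)\prod_jh(b_jt)$ with an everywhere convergent series. Replace $h(t)$ by $h(t)\exp(\sum_l\varphi_lt^l/\sigma_l(b))$, which is entire because $\sigma_l(b)\ge1$.
\end{proof}

For the rest of the section the $a_j$ are distinct. For complex $b$ near $a$, with $b_1=1$, we have $|\sigma_l(b)|\ge1/2$ for all $l$. If $\log g(t)=\sum_{l\ge1}c_lt^l$, the solution of (\ref{feq}) near the origin is
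\begin{equation}\label{series}
\log F_b(t)=\sum_{l\ge1}\frac{c_lt^l}{\sigma_l(b)},\qquad|t|<\rho,
\end{equation}
and it is holomorphic in $(b,t)$. For a word $u=j_1\dots j_N$ in the letters $2,\dots,m$, put $|u|=N$ and $b_u=b_{j_1}\cdots b_{j_N}$, with $b_u=1$ for the empty word. Iterating $F_b(t)=g(t)/\prod_{j\ge2}F_b(b_jt)$ gives
\begin{equation}\label{unroll}
F_b(t)=\prod_{|u|<N}g(b_ut)^{(-1)^{|u|}}\prod_{|u|=N}F_b(b_ut)^{(-1)^N}.
\end{equation}
This continues $F_b$ meromorphically to $\C$. On any disc it expresses $F_b(t)$ as a quotient of holomorphic functions of $(b,t)$ which equal $1$ at $t=0$. Hence the $f_i$ in (\ref{arc}) are meromorphic.

Call a radius $R$ {\it regular} if it differs from all the numbers $|z|/a_u$ with $g(z)=0$. Each bounded interval contains only finitely many of these numbers.

\begin{lemma}\label{L2}
Let $R$ be regular. Then $F_b(t)$ is holomorphic in $(b,t)$ near $\{a\}\times\{|t|=R\}$. If $b$ is close to $a$, $h$ is entire with $h(0)=1$, and
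$$
\eta=\max_{|t|\le R+\rho}\Bigl|\prod_jh(b_jt)-g(t)\Bigr|
$$
is small, then $|\log h-\log F_b|\le C\eta$ on $|t|\le\rho/4$ and $|h-F_b|\le C\eta$ on $|t|=R$.
\end{lemma}
\begin{proof}
Fix $N$ with $a_2^NR\le\rho/8$. For $b$ near $a$ and $t$ near the circle, the factors in (\ref{unroll}) are holomorphic and bounded away from $0$ and $\infty$. This proves the first claim.

Put $G(t)=\prod_jh(b_jt)$. On $|t|\le\rho/2$ we have $\log G-\log g=O(\eta)$, so the $l$-th Taylor coefficient of this difference is $O(\eta(2/\rho)^l)$. Dividing by $\sigma_l(b)$ and summing gives the bound on $|t|\le\rho/4$. Finally, $h$ satisfies (\ref{unroll}) with $(G,h)$ in place of $(g,F_b)$, and on $|t|=R$ each factor changes by $O(\eta)$.
\end{proof}

For regular $R$ and integers $l\ge0$ put
$$
J_{R,l}(b)=\oint_{|t|=R}F_b(t)\,t^l\,dt.
$$
These integrals detect poles. Indeed, a meromorphic function with a pole in the disc can be multiplied by a polynomial so that exactly one simple pole remains there.

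We shall use the curve selection lemma (Hironaka (1973); see Bierstone and Milman (1988) for subanalytic sets): if $a$ lies in the closure of a subanalytic set $V$, there is a real analytic curve with $b(0)=a$ and $b(\tau)\in V$ for small $\tau>0$. Its use for computing a \L ojasiewicz exponent along arcs is classical, see Bochnak and Risler (1975).

\begin{lemma}\label{L3}
The supremum defining $\nu$ is finite, is attained, and is at least $1$. There are finitely many pairs $(R_i,l_i)$ such that, for real $b$ near $a$,
$$
\Phi(b):=\sum_i|J_{R_i,l_i}(b)|^2\ge c|b-a|^{2\nu}.
$$
\end{lemma}
\begin{proof}
The ring of germs at $a$ of holomorphic functions of $(b_2,\dots,b_m)$ is Noetherian. So finitely many $J_{R_i,l_i}$ generate the same ideal as all the $J_{R,l}$. Along an arc, the coefficient of $\tau^i$ in $J_{R,l}(b(\tau))$ is $\oint f_i(t)t^ldt$. Therefore $k$ is the least order of vanishing of the functions $J_{R,l}(b(\tau))$, and $\Phi(b(\tau))$ vanishes to order exactly $2k$. Also $k\ge d$, since $f_i=0$ for $0<i<d$.

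Suppose that $k=\infty$ for some arc. Fix a regular $R>2\rho/a_m$ and a zero $w$ of $g$ with $|w|=\rho$. The functions $J_{R,l}(b(\tau))$ are holomorphic in a disc that does not depend on $l$, so they all vanish there. Thus $F_{b(\tau)}$ has no pole in $|t|<R$ for small real $\tau$. By Lemma \ref{L1}(a), $g(w/b_j(\tau))=0$ for all $j$. The zeros of $g$ are isolated, so the arc is constant, a contradiction.

Let $V$ be the set of real $b\ne a$ in a small closed ball around $a$ at which $\Phi$ attains its minimum over the sphere $\{b':|b'-a|=|b-a|\}$. Since $\Phi$ is real analytic, $V$ is subanalytic, and $a$ lies in its closure. Select an arc in $V$, with indices $k,d$. Along it $\Phi(b(\tau))\ge c|b(\tau)-a|^{2k/d}$. The arc meets every small sphere at a minimum point, so $\Phi(b)\ge c|b-a|^{2k/d}$ for all real $b$ near $a$. On any other arc, with indices $k',d'$, this inequality gives $k'/d'\le k/d$. Hence $\nu=k/d$.
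\end{proof}

In the next three lemmas $X=W+s\xi$ is as in Theorem \ref{T3}, and $|W|\le B$.

\begin{lemma}\label{L4}
There are $C_1,C_2>0$ with the following property. For every large $T$ there are $R\in[T,T+1]$ and $N\le C_2\log T$ such that $a_2^NR\le\rho/8$, there are at most $T^{C_2}$ words of length at most $N$, and
$$
|g(z)|\ge e^{-C_2T^2},\qquad|g'(z)/g(z)|\le T^{C_2}
$$
whenever $|z-a_ut|\le T^{-C_1}$ for some $|u|<N$ and $|t|=R$.
\end{lemma}
\begin{proof}
The function $g(z)e^{s^2\sigma_2(a)z^2/2}$ has exponential type. Hence $g$ has $O(x)$ zeros $z_i$ in $|z|\le x$, and for some complex $\alpha$
$$
g(z)=e^{\alpha z-s^2\sigma_2(a)z^2/2}\prod_i(1-z/z_i)e^{z/z_i}.
$$
Take the least $N$ with $a_2^N(T+1)\le\rho/8$. Then $N=O(\log T)$, and the number of words is $T^{O(1)}$. So only $T^{O(1)}$ of the numbers $|z_i|/a_u$ with $|u|<N$ are below $T+2$, and some $R\in[T,T+1]$ is at distance at least $T^{-C}$ from all of them. For $|t|=R$ we get $|a_ut-z_i|\ge a_m^NT^{-C}\ge2T^{-C_1}$ with a suitable $C_1$.

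The points $z$ in the statement thus satisfy $|z|\le2T$ and $|z-z_i|\ge T^{-C_1}$. Each of the $O(T)$ factors with $|z_i|\le4T$ has modulus at least $e^{-CT}$ and logarithmic derivative $O(T^{C_1})$. Since $\sum|z_i|^{-2}<\infty$, all the other factors together contribute $O(T^2)$ to $\log|g|$ and $O(T)$ to $g'/g$.
\end{proof}

\begin{lemma}\label{L5}
If a coefficient $f_i$ in (\ref{arc}) is entire, then $f_i(t)e^{s^2t^2/2}$ has exponential type.
\end{lemma}
\begin{proof}
Take $R,N$ from Lemma \ref{L4} and put $C_3=C_1+2C_2+3$. Let $|t|=R$, and let $\tau$ be complex with $|\tau|\le T^{-C_3}$. For $|u|\le N$ and large $T$,
$$
|b_u(\tau)t-a_ut|\le CNT|\tau|\le T^{2-C_3}.
$$
By Lemma \ref{L4} and (\ref{series}), the logarithm of each factor in (\ref{unroll}) is holomorphic in $\tau$ and differs from its value at $\tau=0$ by $O(T^{C_2+2-C_3})$. There are at most $T^{C_2}$ factors, so $|F_{b(\tau)}(t)|\le2|f(t)|$. Cauchy's inequality gives $|f_i(t)|\le2T^{iC_3}|f(t)|$ on $|t|=R$. By the maximum principle,
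$$
\max_{|t|\le T}|f_i(t)e^{s^2t^2/2}|\le2T^{iC_3}e^{B(T+1)}
$$
for all large $T$, as required.
\end{proof}

\begin{lemma}\label{L6}
Let $f\in\mathcal G_K$, $\zeta\in(0,1)$ and $C_0>0$. There are $\varepsilon_0>0$ and a neighbourhood $U$ of $f$ in $\mathcal G_K$ such that, if $h\in U$, $0<\varepsilon<\varepsilon_0$ and
$$
\Bigl|\prod_jh(a_jt)-g(t)\Bigr|\le\varepsilon e^{C_0|t|^2}\qquad(t\in\C),
$$
then $\|h-f\|_{L_2(\R)}\le\varepsilon^{1-\zeta}$.
\end{lemma}
\begin{proof}
Let $s_h$ be the number attached to $h$ in the definition of $\mathcal G_K$. Then $s_h\to s$ as $h\to f$. Indeed, for any limit point $s'$, both $fe^{s'^2t^2/2}$ and $fe^{s^2t^2/2}$ have exponential type, which by Hadamard's theorem forces $s'=s$.

Put $L=\log(1/\varepsilon)$ and $v=(h-f)e^{s^2t^2/2}$. Let $\lambda=1+2/s$, and let $\kappa\in(0,1)$ and $\Lambda>\lambda$ be chosen later. Apply Lemma \ref{L4} with $T=\kappa\sqrt L$, and compare the formulas (\ref{unroll}) for $h$ and for $f$, both with weights $a$, on $|t|=R$. The factors with $|u|<N$ have relative error at most $\varepsilon e^{CT^2}$. Those with $|u|=N$ have relative error $O(\varepsilon)$, by Lemma \ref{L2} applied with any fixed regular radius. There are at most $T^{C_2}$ factors, and $|fe^{s^2t^2/2}|\le e^{B|t|}$. The maximum principle gives, for small $\kappa$ and then small $\varepsilon$,
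$$
|v(t)|\le\varepsilon^{1-C\kappa^2}\qquad(|t|\le\kappa\sqrt L),
$$
with $C$ independent of $\kappa$. If $U$ is so small that $|s^2-s_h^2|\Lambda^2\le1$, then also
$$
|v(t)|\le Ke^{K\Lambda\sqrt L+L/2}+e^{B\Lambda\sqrt L}\le\varepsilon^{-1}\qquad(|t|\le\Lambda\sqrt L).
$$
The three circles theorem yields
$$
|v(t)|\le\varepsilon^{(1-C\kappa^2)(1-\vartheta)-\vartheta}\quad(|t|\le\lambda\sqrt L),
\qquad\vartheta=\frac{\log(\lambda/\kappa)}{\log(\Lambda/\kappa)}.
$$
Choose $\kappa$ and then $\Lambda$ so that the exponent exceeds $1-\zeta/2$. For real $t$ we have $|h-f|\le|v|$. For real $|t|>\lambda\sqrt L$ and small $U$ and $\varepsilon$ we have $|h|+|f|\le e^{-s^2t^2/4}$. Hence
$$
\|h-f\|_{L_2(\R)}^2\le2\lambda\sqrt L\,\varepsilon^{2-\zeta}+Ce^{-s^2\lambda^2L/2}\le\varepsilon^{2-2\zeta}
$$
for small $\varepsilon$.
\end{proof}

\section{Proofs of the main results}

\noindent{\bf Proof of Theorem \ref{T1}.}
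(i) Let $w$ be a zero of $g$ with $|w|=\rho$. By Lemma \ref{L1}(a), the points $w/b_1,\dots,w/b_r$ form a sub-multiset of the finite multiset of zeros of $g$ in $|t|\le\rho/\delta$. So there are finitely many possible $b$, and $b$ determines $h$.

\smallskip
(ii) Let $\Gamma$ be the countable multiplicative group generated by the positive real ratios of zeros of $f$. For almost every $a$,
\begin{equation}\label{indep}
a_2^{k_2}\cdots a_m^{k_m}\in\Gamma,\quad k_j\in\mathbb Z
\quad\Longrightarrow\quad k_2=\dots=k_m=0.
\end{equation}
Fix such an $a$, and let $(b,h)$ be a representation of length $r\ge2$.

Consider a ray that carries zeros of $g$, and let $w$ be the first one. By Lemma \ref{L1}(a), $f(w)=h(w)=0$. Every zero of $g$ on the ray lies in $wa_j^{-1}\Gamma$ for some $j$, which is unique by (\ref{indep}). Call $j$ its {\it type}. The zeros of $g$ of type 1 are exactly the zeros of $f$, with the same multiplicities. Each zero of $h$ is a zero of $g$ and so has a type. Since $g(w/b_i)=0$, each weight $b_i$ lies in $a_j\Gamma$ for a unique $j$, which we call the type of $b_i$. It does not depend on the ray.

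Let $y$ be a zero of $h$ of type $j$, and let $b_i$ have type $j'$. Then $y/b_i$ is a zero of $g$, so $a_ja_{j'}\in a_l\Gamma$, where $l$ is its type. By (\ref{indep}),
\begin{equation}\label{types}
\min(j,j')=1,\qquad l=\max(j,j').
\end{equation}
Let $I$ be the set of $i$ for which $b_i$ has type 1, so that $1\in I$. Let $h_1$ be an entire function whose zeros are the zeros of $h$ of type 1, with their multiplicities. By (\ref{types}), $f$ has the same zeros as $\prod_{i\in I}h_1(b_it)$. Since $f$ is prime, Lemma \ref{L1}(b) gives $I=\{1\}$. So $b_2$ has type at least 2, and (\ref{types}) shows that all zeros of $h$ have type 1.

Thus $h$ and $f$ have the same order of vanishing $\mu(\cdot)$ everywhere, and
$$
\sum_i\mu(b_it)=\sum_j\mu(a_jt)\qquad(t\in\C).
$$
Cancel the weights common to both sides. If any remain, let $\omega$ be the largest. At $t=w/\omega$ the side containing $\omega$ is positive and the other side is zero, which is impossible. Hence $b=a$, and so $h=f$.

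\smallskip
(iii) By Lemma \ref{L1}(b), primality depends only on the zeros, which gives the first claim. For $\delta\in(0,1)$ let $O_\delta$ be the set of laws on $[-1,1]$ for which $f$ has a simple zero $w$ that is its only zero on the segment $[\delta w,w/\delta]$. Such an $f$ is not of the form $\prod_jh(b_jt)$ with $b_r\ge\delta$. Indeed, if $h(b_iw)=0$ and $j\ne i$, then either $b_j=b_i$ and $w$ is a multiple zero, or $b_iw/b_j$ is a second zero on the segment. So all laws in $\bigcap_{l\ge2}O_{1/l}$ are prime. By Baire's theorem it suffices to show that each $O_\delta$ is open and dense. Weak convergence on $[-1,1]$ implies locally uniform convergence of characteristic functions on $\C$, so openness follows from Hurwitz's theorem.

For density, start from a non-degenerate law. Its $f$ has a zero. In a fixed large disc $f$ has finitely many critical points, so for small $\varepsilon>0$ the zeros of $(1-\varepsilon)f+\varepsilon$ there are simple. We may therefore assume that $f$ has a zero $w_1$ for which all zeros $w_1,\dots,w_J$ on $[\delta w_1,w_1/\delta]$ are simple. Now pass to $(1-\varepsilon)f(t)+\varepsilon e^{itx}$ with $x\in[-1,1]$. The zeros move analytically, and
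$$
\frac d{d\varepsilon}\arg w_j(\varepsilon)\Big|_{\varepsilon=0}
=-\mathop{\rm Im}\frac{e^{iw_jx}}{w_jf'(w_j)}.
$$
For $j\ne1$, the difference of these derivatives for $w_j$ and $w_1$ is an exponential sum in $x$ with non-zero coefficients and frequencies $w_1,-\bar w_1,w_j,-\bar w_j$. The frequencies are distinct, since $|w_j|\ne|w_1|$ and $f>0$ on the imaginary axis. So for all but finitely many $x\in[-1,1]$ all the differences are non-zero. For small $\varepsilon>0$ the zeros $w_j(\varepsilon)$, $j\ne1$, then lie off the ray through $w_1(\varepsilon)$, and by Hurwitz's theorem no other zero reaches the segment. The perturbed law is in $O_\delta$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{T2}.}
For $\theta\in\Theta$ we have $\E_\theta|e^{itZ}|^2\le K^Me^{4KM|t|^2}$. Hence $\E_\theta\|g_n-g_\theta\|^2\le C/n$, and by (\ref{est})
\begin{equation}\label{risk}
\E_\theta\|g_{\hat\theta}-g_\theta\|^2\le4\E_\theta\|g_n-g_\theta\|^2\le C/n.
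\end{equation}
The same moment bound and the Cauchy--Schwarz inequality show that $|g_\theta(t)-g(t)|$ is at most $Ce^{2KM|t|^2}$ times the Hellinger distance. Therefore
\begin{equation}\label{local}
\|g_\theta-g\|^2+\E_\theta\|g_{\hat\theta}-g\|^2\le C/n\qquad(\theta\in\mathcal N_n).
\end{equation}
For entire $v$, the mean value inequality on unit discs gives
\begin{equation}\label{point}
|v(t)|\le C\|v\|e^{C|t|^2}.
\end{equation}
Finally, $\theta\mapsto g_\theta$ is continuous in $\|\cdot\|$ by dominated convergence. Since $\Theta$ is compact, (A) implies that $\|g_\theta-g\|$ is bounded away from zero outside any neighbourhood of $\theta_0$.

\smallskip
(i) The claims about $\nu$ are in Lemma \ref{L3}. We show that
\begin{equation}\label{holder}
|b-a|\le C\|g_\theta-g\|^{1/\nu}\qquad\text{for all }\theta=(b,h)\in\Theta.
\end{equation}
We may assume that $\eta=\|g_\theta-g\|$ is small, so that $b$ has length $m$ and is close to $a$. By (\ref{point}) and Lemma \ref{L2}, $F_b=h+O(\eta)$ on the finitely many circles of Lemma \ref{L3}. Since $h$ is entire, $J_{R_i,l_i}(b)=O(\eta)$, and Lemma \ref{L3} gives (\ref{holder}). Now apply (\ref{holder}) to both terms of $|\hat a-a|+|b-a|$, and use (\ref{local}) and Jensen's inequality.

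\smallskip
(ii) Let $w$ be a zero as in the definition of non-resonance. Suppose that $k>d$ for some arc, so that $f_d$ is entire. Take logarithms in (\ref{feq}) near $t=0$ and compare the coefficients of $\tau^d$. This gives an identity of meromorphic functions,
$$
\sum_{j=1}^m\Bigl[\frac{f_d}f(a_jt)+\beta_jt\,\frac{f'}f(a_jt)\Bigr]=0.
$$
At $t=w/a_j$ every term other than the $j$-th is holomorphic. Hence
$$
\frac{f_d(z)}{f(z)}+\frac{\beta_j}{a_j}\,\frac{zf'(z)}{f(z)}
$$
is holomorphic at $z=w$ for each $j$. As $\beta_1=0$, the function $f_d/f$ is holomorphic at $w$. But $f'/f$ has a pole there, so all $\beta_j$ vanish, a contradiction. Thus $\nu=1$.

For the uniform bound take a small disc $D$ centred at $w$, and put
$$
S_j(G)=\frac1{2\pi i}\oint_{\partial(D/a_j)}t\,\frac{G'(t)}{G(t)}\,dt.
$$
This is the sum of the zeros of $G$ in $D/a_j$. Let $\theta=(b,h)$ lie in a small neighbourhood $U$ of $\theta_0$. By non-resonance and Hurwitz's theorem, the zeros of $g_\theta$ in $D/a_j$ are exactly the points $z/b_j$, where $z$ runs over the zeros of $h$ in $D$. So $S_1(g_\theta)$ is close to $\mu(w)w\ne0$, and
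\begin{equation}\label{contour}
b_j=S_1(g_\theta)/S_j(g_\theta).
\end{equation}
Since $g$ has no zeros on the contours, (\ref{point}) shows that these ratios are Lipschitz in $\|\cdot\|$ near $g$. Thus $|b'-b|\le C\|g_{\theta'}-g_\theta\|$ for $\theta,\theta'\in U$. If $\theta$ lies in a sufficiently small neighbourhood of $\theta_0$, then $\|g_{\theta'}-g_\theta\|\ge c$ for $\theta'\notin U$, and the inequality extends to all $\theta'\in\Theta$. Take $\theta'=\hat\theta$ and use (\ref{risk}).

\smallskip
(iii) For $m=2$ the function $\Phi$ of Lemma \ref{L3} has one variable, so all arcs give the same ratio $k/d$. Take $b_2(\tau)=\gamma e^\tau$, for which $d=1$ and
$$
F_{b(\tau)}(t)=\prod_{j\ge0}g(\gamma^je^{j\tau}t)^{(-1)^j}.
$$
Fix $z\ne0$ and put $t=ze^x$. The order of vanishing of $g$ at $\gamma^jz$ is $e_j=\mu(\gamma^jz)+\mu(\gamma^{j+1}z)$. It is zero for large $j$, and $\sum_{j\ge0}(-1)^je_j=\mu(z)$. Therefore
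$$
F_{b(\tau)}(ze^x)=H(x,\tau)\prod_{j\ge0}(x+j\tau)^{(-1)^je_j}
=H(x,\tau)\,x^{\mu(z)}Q_z(\tau/x),
$$
where $H$ is holomorphic and non-zero near $(0,0)$. The coefficient of $\tau^i$ in $x^{\mu(z)}Q_z(\tau/x)$ is $x^{\mu(z)-i}Q_z^{(i)}(0)/i!$. It has a pole at $x=0$ exactly when $i>\mu(z)$ and $Q_z^{(i)}(0)\ne0$. Multiplication by $H$ does not change the first index at which a pole occurs. It remains to minimize over $z$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{T3}.}
{\it Upper bounds.} The bound for the weights is Theorem \ref{T2}(i). Let $\theta=(b,h)\in\Theta$, with $\eta=\|g_\theta-g\|$ small. Cauchy's inequality gives $|h'(t)|\le Ce^{C|t|^2}$. By (\ref{point}) and (\ref{holder}),
$$
\Bigl|\prod_jh(a_jt)-g(t)\Bigr|\le C(|b-a|+\eta)e^{C|t|^2}\le C\eta^{1/\nu}e^{C|t|^2}.
$$
Lemma \ref{L6} and Plancherel's formula yield, for $\zeta\in(0,1)$,
$$
\|p_h-p\|_{L_2}\le C_\zeta\|g_\theta-g\|^{(1-\zeta)/\nu}.
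$$
This extends to all of $\Theta$, since $\|p_h\|_{L_2}$ is bounded on $\mathcal G_K$. Apply it to $\hat\theta$ and to $\theta\in\mathcal N_n$, and use (\ref{local}) and Jensen's inequality.

\smallskip
{\it Construction of alternatives.} We use the following bound. If $v$ is entire and $|v(t)|\le Le^{B'|t|}$, then moving the line of integration to $\mathop{\rm Im}t=-x/\sigma^2$ gives
\begin{equation}\label{shift}
\Bigl|\int_\R e^{-itx-\sigma^2t^2/2}v(t)\,dt\Bigr|
\le CL\exp\Bigl(-\frac{x^2}{2\sigma^2}+\frac{B'|x|}{\sigma^2}\Bigr),
\end{equation}
where $C$ depends only on $B'$ and a lower bound for $\sigma>0$. Also, directly from $X=W+s\xi$,
\begin{equation}\label{twosided}
ce^{-B|x|/s^2}\le p(x)e^{x^2/(2s^2)}\le Ce^{B|x|/s^2}.
\end{equation}

Take an arc with $k/d=\nu$. The coefficients $f_1,\dots,f_{k-1}$ are entire. By Lemma \ref{L5}, (\ref{shift}) and (\ref{twosided}), they are Fourier transforms of functions $p_i$ with $|p_i(x)|\le Ce^{C|x|}p(x)$. The $p_i$ are real, since $F_b(-\bar t)=\overline{F_b(t)}$ for real $b$. They have integral zero, since $F_b(0)=1$.

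Let $p_*$ be the density with characteristic function $f_*(t)=e^{-s^2t^2/2}\cos(B_*t)$, where $B_*>B$. Define
$$
h_\tau=f+\sum_{i=1}^{k-1}\tau^if_i+\Lambda\tau^k(f_*-f).
$$
For $0<\tau<1$ we have $|\sum_{i<k}\tau^ip_i|\le yp$, where $y=C\tau e^{C|x|}$. Moreover $y\le\frac12+2^{k-1}y^k$. Since $p_*(x)\ge c\exp(-x^2/(2s^2)+B_*|x|/s^2)$, we can choose $B_*$ and then $\Lambda>0$ so that $2^{k-1}y^kp\le\Lambda\tau^kp_*$ for all $x$ and $\tau$. The inverse Fourier transform of $h_\tau$ is then at least $(\frac12-\Lambda\tau^k)p$. So $h_\tau$ is a characteristic function for small $\tau>0$. It belongs to $\mathcal G_K$ for all $K\ge K_0(\theta_0)$, and $\theta_\tau=(b(\tau),h_\tau)\in\Theta$.

\smallskip
{\it The observations are close.} Near $t=0$ we have $h_\tau=F_{b(\tau)}+O(\tau^k)$ uniformly. By (\ref{feq}), the $\tau$-derivatives of $g_{\theta_\tau}(t)$ of orders $1,\dots,k-1$ vanish at $\tau=0$ for small $t$. Being entire in $t$, they vanish for all $t$. Furthermore
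$$
g_{\theta_\tau}(t)=e^{-s^2\sigma_2(b(\tau))t^2/2}\,V(\tau,t),
$$
where $V$ is holomorphic and $|V(\tau,t)|\le Ce^{C|t|}$ for $\tau$ in a fixed complex disc. Hence $\partial_\tau^kg_{\theta_\tau}$ has the same form on a smaller disc.

Put $\sigma^2=s^2\sigma_2(a)$. For small real $\tau$ we have $\sigma^2/2\le s^2\sigma_2(b(\tau))\le3\sigma^2/2$. Taylor's formula with integral remainder and (\ref{shift}) show that the density $p_{Z,\tau}$ of $Z$ under $\theta_\tau$ satisfies
$$
|p_{Z,\tau}(x)-p_{Z,0}(x)|\le C\tau^k\exp\Bigl(-\frac{x^2}{3\sigma^2}+C|x|\Bigr).
$$
As in (\ref{twosided}), $p_{Z,0}(x)\ge c\exp(-x^2/(2\sigma^2)-C|x|)$. Since $2/3>1/2$,
\begin{equation}\label{chi}
\int\frac{(p_{Z,\tau}-p_{Z,0})^2}{p_{Z,0}}\,dx\le C\tau^{2k}.
\end{equation}

\smallskip
{\it The parameters are separated.} Clearly $|b(\tau)-a|\ge c\tau^d$. We claim that also $\|h_\tau-f\|_{L_2(\R)}\ge c\tau^d$. If $k=d$, then $h_\tau-f=\Lambda\tau^d(f_*-f)$ and $f_*\ne f$. If $k>d$, it suffices to check that $f_d\not\equiv0$. By (\ref{series}),
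$$
\frac{f_d(t)}{f(t)}=-\sum_{l\ge1}\frac{lc_lt^l}{\sigma_l(a)^2}\sum_j\beta_ja_j^{l-1}.
$$
The inner sum is non-zero for all large $l$, because the $a_j$ are distinct. Infinitely many $c_l$ are non-zero, because $g$ has a zero. This proves the claim.

Now take $\tau=c'n^{-1/(2k)}$, with $c'$ so small that (\ref{chi}) is at most $1/n$. The squared Hellinger distance does not exceed the $\chi^2$-divergence, so $\theta_\tau\in\mathcal N_n$. The $\chi^2$-divergence between the laws of the two samples is at most $(1+1/n)^n-1\le e-1$. Their total variation distance is therefore at most $\frac12\sqrt{e-1}<1$. Both the weights and the densities are separated by $c\tau^d$, which is of order $n^{-1/(2\nu)}$. Le Cam's two-point inequality gives both lower bounds.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{C1}.}
Here $\mu=q$ on $\pi\mathbb Z\setminus\{0\}$ and $\mu=0$ elsewhere. If $1/\gamma$ is not an integer, the zero $w=\pi$ shows that $a$ is non-resonant, and $\nu=1$.

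Let $1/\gamma$ be an integer. If $\mu(z)=0$, then $\mu(\gamma^jz)=0$ for all $j$, and $Q_z\equiv1$. So $\nu\ge q+1$ by Theorem \ref{T2}(iii). For $z=\pi/\gamma$ we have $Q_z(u)=(1+u)^{-q}$, none of whose derivatives vanishes at $0$. Hence $\nu=q+1$.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{C2}.}
We use Le Cam's discretization device. Under $(b,f)$, the vector $(Z,X_2,\dots,X_m)$ has density $p(z-\sum_{j\ge2}b_jx_j)\prod_{j\ge2}p(x_j)$. This is a linear regression model with square integrable regressors and errors of finite Fisher information, so it is differentiable in quadratic mean. Hence the laws of the samples under $(a,f)$ and $(b_n,f)$ are mutually contiguous whenever $b_n=a+O(n^{-1/2})$ (van der Vaart (1998), Chapters 6 and 7). The same then holds for the laws of $(Z_1,\dots,Z_n)$. Therefore $\ell(\tilde p_{n,b_n},p)=O_P(\psi_n)$ under $(a,f)$ for each such sequence.

Let $\varepsilon>0$. By Theorem \ref{T2}(i) there is $C_\varepsilon$ such that, for large $n$ and with probability at least $1-\varepsilon$, the vector $\bar a$ has length $m$ and $|\bar a-a|\le C_\varepsilon n^{-1/2}$. The number of grid points in this ball is bounded in $n$. Arranging them into finitely many deterministic sequences and taking a union bound completes the proof.\qed

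\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Balabdaoui, F., Slawski, M. and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.
\item Belomestny, D. (2003a). Rates of convergence for constrained deconvolution problem. arXiv:math/0306237.
\item Belomestny, D. (2003b). Constraints on distributions imposed by properties of linear forms. {\it ESAIM Probab. Stat.} 7, 313--328.
\item Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. {\it Publ. Math. IH\'ES} 67, 5--42.
\item Bochnak, J. and Risler, J.-J. (1975). Sur les exposants de \L ojasiewicz. {\it Comment. Math. Helv.} 50, 493--507.
\item Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. {\it Bernoulli} 11, 309--340.
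\item Cannon, M. (1976). Blind deconvolution of spatially invariant image blurs with phase. {\it IEEE Trans. Acoust. Speech Signal Process.} 24, 58--63.
\item Chen, X., De, A. and Servedio, R. (2019). Testing noisy linear functions for sparsity. arXiv:1911.00911.
\item Comon, P. (1994). Independent component analysis, a new concept? {\it Signal Process.} 36, 287--314.
\item Duval, C. and Kappus, J. (2016). Nonparametric adaptive estimation for grouped data. arXiv:1606.01117.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. {\it Ann. Statist.} 50, 303--323.
\item Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Ann. Statist.} 29, 1233--1263.
\item Gl\"uck, J., Roth, S. and Spodarev, E. (2018). A solution to a linear integral equation with an application to statistics of infinitely divisible moving averages. arXiv:1807.02003.
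\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. {\it Ann. Statist.} 46, 2844--2870.
\item Hironaka, H. (1973). Subanalytic sets. In {\it Number Theory, Algebraic Geometry and Commutative Algebra}, Kinokuniya, Tokyo, 453--493.
\item Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. {\it Statist. Probab. Lett.} 77, 1091--1097.
\item van der Vaart, A. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. and Bi, Y. (2026). Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.
\end{list}}
\end{document}
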